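# A Short Proof of Sure Screening and FDR Control for Sliced Independence Screening with Data-adaptive Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Zhang (2022) screen features by combining sliced independence estimates with the Benjamini–Yekutieli threshold. Their main theorem asserts sure screening and asymptotic control of the false discovery rate (FDR), under conditions on smoothness, slice size, signal strength and dimension. We give a short proof that cites only the bounded differences inequality and the classical Berry–Esseen theorem. The main observation is that the null upper tail of the estimate is bounded by the tail of a sum of conditionally independent terms, one for each slice, with no random remainder.

We state two hypotheses that the original proof uses tacitly, and show that the theorem is false without them. FDR control needs each inactive covariate to be marginally independent of the response. Sure screening under the original dimension condition needs the slice size to exceed an explicit constant, which is automatic when the slice size diverges. With these hypotheses, the shorter argument also improves the exponent in the screening bound and weakens the growth condition for FDR control.

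**KEY WORDS:** Berry–Esseen theorem, Bounded differences, False discovery rate, Sliced estimates, Sure screening.

## 1. Introduction

When covariates far outnumber observations, it is common to discard most of them on the basis of marginal statistics before fitting a model. Since Fan and Lv (2008), the basic guarantee for such a procedure has been sure screening: all active covariates survive with probability tending to one. Proving it requires a concentration bound for the marginal statistic and an analysis of the threshold.

For the marginal statistic, much attention has gone to the dependence measure of Dette et al. (2013) and Chatterjee (2021). Screening procedures based on this measure or its variants appear in Kong et al. (2019), Chen (2020) and, for censored data, Chen et al. (2026). Zhang et al. (2022) estimate the measure by cutting the ordered sample into slices, and show that the estimate is asymptotically normal.

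For the threshold, Liu et al. (2022) and Guo et al. (2023) control the FDR through statistics that are symmetric under the null. Deng and Zhang (2022), cited below as DZ, instead apply the rule of Benjamini and Yekutieli (2001) to normal p-values from the sliced independence test. Their main result, Theorem 2, states that this SIT-BY procedure has the sure screening property and controls the FDR asymptotically. It rests on a concentration bound (their Theorem 1) and a normal approximation (their Proposition 1). Theirs is the only earlier proof that we know.

We prove all three results from the definitions, with one simplification in each.

1. *Concentration.* DZ decompose the numerator through five auxiliary sums. They use tail bounds for U-statistics and two lemmas on order statistics. We leave the numerator whole and apply the bounded differences inequality given the covariate. The conditional bias is bounded by counting extreme observations.
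2. *Normal approximation.* DZ isolate a leading term and track its remainders and the denominator through ten error terms. We clear the denominator and use the fact that the sample mean minimizes a sum of squares. This gives a sum of conditionally independent terms directly.
3. *FDR control.* DZ compare their procedure with an oracle procedure run at a random level. We bound the false discovery proportion pointwise, using one monotone function of each p-value, and take expectations.

We use the conditions of DZ together with the two hypotheses named in the abstract. Section 3.2 compares the statements exactly.

Several of our devices are borrowed. Chatterjee (2021) and Azadkia and Chatterjee (2021) use bounded differences for related coefficients. Bounding within-slice oscillations by a total variation goes back to Hsing and Carroll (1992) and Zhu and Ng (1995), and is also used by Zhang et al. (2022) and DZ. Clearing the denominator of a ratio is the device of Fieller (1954). Our FDR argument uses the self-consistency property of Blanchard and Roquain (2008). Its monotone function is a capped version of the calibrator that links the Benjamini–Yekutieli rule to e-values (Wang and Ramdas, 2022; Xu et al., 2024).

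Section 2 defines the estimate and states the two supporting results. Section 3 states the main theorem, Section 4 gives the counterexamples, and Section 5 concludes. The proofs of the results in Sections 2 and 3 are in the Supplement.

## 2. Feature Screening with Sliced Independence Estimates

### 2.1. The framework

We observe $n$ independent copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\dots,X_p)^{\mathrm T}$ and $Y$ is real. The indices are split into a nonempty active set $\mathcal A$ and its complement $\mathcal I$. DZ require $Y$ to be independent of $\mathbf x_{\mathcal I}$ given $\mathbf x_{\mathcal A}$. Our proofs use only the properties of $\mathcal A$ and $\mathcal I$ stated in the theorems.

As in DZ, the estimate also uses an i.i.d. sample $T_1,\dots,T_n$ from a law $\mu$, drawn independently of the data. Define

$$
K(t,t')=\operatorname{cov}\{1(Y\ge t),1(Y\ge t')\},\quad W=E\,K(T_1,T_1),\quad \theta=E\,K^2(T_1,T_2),\quad \sigma^2=2\theta/W^2 .
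$$

The formula printed in DZ for $\theta$, which they call $\theta_1$, interchanges the roles of $Y$ and $T$. The definition above gives their value $\sigma^2=4/5$ when $Y$ is continuous with law $\mu$, since then $W=1/6$ and $\theta=1/90$.

All distributions may depend on $n$, provided that $W\ge w$ for a constant $w>0$. For a fixed law of $(Y,T_1)$, this says only that the dependence measure below is well defined.

Let $s(t)=\operatorname{pr}(Y\ge t)$. For $t\le t'$ we have $K(t,t')=s(t')\{1-s(t)\}\ge K(t,t)K(t',t')$. Together with the Cauchy–Schwarz inequality, this gives

$$
w^4\le\theta\le W^2,\qquad 0<\sigma^2\le 2. \tag{2.1}
$$

### 2.2. The sliced independence test

For a single covariate $X$, let $s(t;x)=\operatorname{pr}(Y\ge t\mid X=x)$ and define

$$
v(x)=\int s(t;x)\{1-s(t;x)\}\,d\mu(t),\qquad \Lambda=E\,v(X),\qquad \mathcal S(X,Y)=1-\Lambda/W\in[0,1].
$$

Let $n=Hc$ with $c\ge2$. Sort the observations by $X$, breaking ties by index, and cut them into consecutive slices $J_1,\dots,J_H$ of size $c$. Put $f_j(t)=1(Y_j\ge t)$. Write $\langle f,g\rangle=n^{-1}\sum_i f(T_i)g(T_i)$ and $\|f\|^2=\langle f,f\rangle$. The sliced estimate is $\widehat{\mathcal S}(X,Y)=1-\widehat\Lambda/\widehat W$, where

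$$
\widehat\Lambda=\frac1{n(c-1)}\sum_{h=1}^H\ \sum_{j<l\text{ in }J_h}\|f_j-f_l\|^2,\qquad
\widehat W=\frac1{n(n-1)}\sum_{j<l}\|f_j-f_l\|^2 . \tag{2.2}
$$

This is the rank formula (2.3) of DZ. Indeed, if $r_j=|\{i:T_i\le Y_j\}|$ and $\ell_i=|\{j:Y_j\ge T_i\}|$, then $n\|f_j-f_l\|^2=|r_j-r_l|$ and $\sum_{j<l}|r_j-r_l|=\sum_i\ell_i(n-\ell_i)$. If $\widehat W=0$, then $\widehat\Lambda=0$ and we set $\widehat{\mathcal S}=0$. Thus $\widehat\Lambda=(1-\widehat{\mathcal S})\widehat W$ always holds.

Let $\Phi$ be the standard normal distribution function, $\overline\Phi=1-\Phi$, and $\lambda=\{n(c-1)\}^{1/2}/\sigma$.

**Proposition 1.** *If $X$ and $Y$ are independent, then for every real $z$,*

$$
\operatorname{pr}\{\lambda\widehat{\mathcal S}(X,Y)\ge z\}\le\overline\Phi(z)+c_0H^{-1/2},
$$

*where $c_0$ depends only on $w$.*

The main theorem needs only this one-sided bound. The two-sided bound of order $H^{-1/3}$ in DZ follows from the same proof; see the remark ending Section B.

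### 2.3. Screening with a fixed threshold

Write $\omega_k=\mathcal S(X_k,Y)$, $\widehat\omega_k=\widehat{\mathcal S}(X_k,Y)$ and $\widehat{\mathcal A}(t)=\{k:\widehat\omega_k\ge t\}$. Let $s_k(t;x)=\operatorname{pr}(Y\ge t\mid X_k=x)$. Fix $c_1>0$ and $0<\gamma<1/2$.

**(C1)** There are positive constants $r,b,B_0,C_0$ and nondecreasing functions $M_k$ such that, for all $n$, $k$ and $t$:

- $\sum_{i<n}|s_k(t;x_{i+1})-s_k(t;x_i)|\le C_0n^r$ whenever $-B_0\le x_1\le\dots\le x_n\le B_0$;
- $|s_k(t;x)-s_k(t;x')|\le|M_k(x)-M_k(x')|$ whenever $x,x'\le-B_0$ or $x,x'\ge B_0$;
- $\operatorname{pr}\{|M_k(X_k)|>x\}\le C_0x^{-b}$ for $x>0$.

**(C2)** $c=O(n^\alpha)$, where $0<\alpha<1-\rho-\gamma$ and $\rho=\max(r,1/b)$.

**(C3)** $\omega_k\ge2c_1n^{-\gamma}$ for every $k\in\mathcal A$.

Conditions (C2) and (C3) are those of DZ. Our (C1) follows from theirs, read uniformly in $k$ as their union bound requires. The first two items come from their definitions (2.4) and (2.5). The third is the case $\eta=1$ of their tail condition $x^b\operatorname{pr}\{|M(X)|>x\eta\}\le\exp(-\eta^2)$.

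**Theorem 1.** *Assume (C1) and (C2). For each fixed $a>0$ and all large $n$,*

$$
\max_k\operatorname{pr}(|\widehat\omega_k-\omega_k|\ge an^{-\gamma})\le6\exp(-a^2w^2n^{1-2\gamma}/64). \tag{2.3}
$$

*Consequently, with $c_2=c_1^2w^2/64$, the following hold for all large $n$.*

*(a) Convergence Rate.* $\operatorname{pr}(\max_k|\widehat\omega_k-\omega_k|\ge c_1n^{-\gamma})\le6p\exp(-c_2n^{1-2\gamma})$.

*(b) Sure Screening Property. Under (C3),* $\operatorname{pr}\{\mathcal A\subseteq\widehat{\mathcal A}(c_1n^{-\gamma})\}\ge1-6|\mathcal A|\exp(-c_2n^{1-2\gamma})$.

*(c) Rank Consistency Property. Under (C3), if $\omega_k=0$ for all $k\in\mathcal I$, then*

$$
\operatorname{pr}\Big(\min_{k\in\mathcal A}\widehat\omega_k>\max_{k\in\mathcal I}\widehat\omega_k\Big)\ge1-6p\exp(-c_2n^{1-2\gamma}).
$$

This contains Theorem 1 of DZ, where the power of $n$ in the exponent is $\min(1,2-2\rho-2\alpha)-2\gamma$.

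## 3. Feature Screening with the Benjamini–Yekutieli Threshold

### 3.1. The SIT-BY procedure

Fix $q\in(0,1)$, and put $S(p)=\sum_{l=1}^p1/l$ and $\kappa=q/\{pS(p)\}$. The SIT-BY procedure selects $\widehat{\mathcal A}(L_q)$, where

$$
L_q=\inf\big\{t>0:\ \overline\Phi(\lambda t)\le\kappa\,(|\widehat{\mathcal A}(t)|\vee1)\big\}. \tag{3.1}
$$

With $R=|\widehat{\mathcal A}(L_q)|$, the false discovery proportion is $\mathrm{FDP}=|\widehat{\mathcal A}(L_q)\cap\mathcal I|/(R\vee1)$, and $\mathrm{FDR}=E(\mathrm{FDP})$.

Every $t$ in the set in (3.1) satisfies $\overline\Phi(\lambda t)\le\kappa(R\vee1)$, because $\widehat{\mathcal A}(t)\subseteq\widehat{\mathcal A}(L_q)$. By continuity, so does $L_q$. The p-values $P_k=\overline\Phi(\lambda\widehat\omega_k)$ therefore have the self-consistency property

$$
P_k\le\kappa R\qquad\text{for every selected }k. \tag{3.2}
$$

### 3.2. Sure screening and asymptotic FDR control

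The dimension condition of DZ is

**(C4)** $p(1+\log p)\exp(-c_1n^{1-2\gamma}/\sigma^2)\le q|\mathcal A|$.

**Theorem 2.** *Assume (C1)–(C3) and at least one of the following:*

*(i) Condition (C4) holds and $2c_1(c-1)>1$;*

*(ii) $\log\{pS(p)/|\mathcal A|\}=o(n^{1-2\gamma})$.*

*Then there is a constant $c_3>0$ such that the following hold for all large $n$.*

*(a) Sure Screening Property.*

$$
\operatorname{pr}\{\mathcal A\subseteq\widehat{\mathcal A}(L_q)\}\ge1-6|\mathcal A|\exp(-c_3n^{1-2\gamma}).
$$

*(b) FDR Control. If $X_k$ is independent of $Y$ for each $k\in\mathcal I$, then*

$$
\mathrm{FDR}\le\frac{q|\mathcal I|}p+\frac{2c_0|\mathcal I|}{|\mathcal A|H^{1/2}}+12\exp(-c_3n^{1-2\gamma}).
$$

*In particular, $\limsup\mathrm{FDR}\le q$ if, in addition, $p/|\mathcal A|=o\{(n/c)^{1/2}\}$.*

Part (a) in case (i) gives Theorem 2(a) of DZ, with an exponent at least as large. The inequality $2c_1(c-1)>1$ holds eventually whenever $c\to\infty$, and hence whenever $c$ has exact order $n^\alpha$. DZ do not state it, but their proof uses the bound $\overline\Phi(c_1n^{1/2-\gamma}/\sigma)\le\exp(-c_1n^{1-2\gamma}/\sigma^2)$. For large $n$ this requires the stronger inequality $c_1\ge2$. Example 1 shows that their assertion fails for every fixed pair $(c_1,c)$ that (i) excludes.

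Part (b) gives Theorem 2(b) of DZ for all $c_1$ and $c$. Their hypothesis $p\log p/|\mathcal A|=o\{(n/c)^{1/3}\}$ implies both (ii) and $p/|\mathcal A|=o\{(n/c)^{1/2}\}$. They use marginal independence when they apply their Proposition 1 to each inactive covariate. Example 2 shows that conditional independence alone does not suffice.

## 4. Two Counterexamples

These examples play no part in the proofs. In both, $Y$ and $T_1$ are uniform on $\{0,1\}$, so $\sigma^2=2$. Each $s_k(t;\cdot)$ can be taken monotone, and constant on each of $(-\infty,-1]$ and $[1,\infty)$. Hence (C1) holds with $M_k=0$ for all $r,b>0$. The slice size is fixed, so (C2) holds when $r$, $1/b$ and $\alpha$ are small.

**Example 1 (the slice size).** Fix $c_1$ and $c$ with $2c_1(c-1)\le1$. Let $X_1,X_2$ be independent and uniform on $[-1,1]$, and let $X_k=X_2$ for $k\ge2$. With $\omega=2c_1n^{-\gamma}$, set

$$
\operatorname{pr}(Y=1\mid\mathbf x)=\{1+\omega^{1/2}\operatorname{sign}(X_1)\}/2 .
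$$

Then $\mathcal A=\{1\}$ and $\omega_1=\omega$, so (C3) holds. Let $p$ be the largest integer satisfying (C4), and put $y=(c_1n^{1-2\gamma})^{1/2}$. Then $\kappa\sim e^{-y^2/2}$ and $\lambda\omega=\{2c_1(c-1)\}^{1/2}y\le y$.

By (3.2), selecting an inactive covariate requires $P_2\le q/S(p)$. By Proposition 1, this has probability $o(1)$. Selecting $X_1$ alone requires $P_1\le\kappa$. Since $\overline\Phi(y-\eta)/\kappa\to\infty$ for each fixed $\eta>0$, this forces $\widehat\omega_1\ge\omega-o(n^{-1/2})>0$.

In that case $1-\widehat\omega_1=V/V_0$, where $V$ is the average within-slice sample variance of $Y$, and $V_0\le n/\{4(n-1)\}$ is its overall sample variance. Therefore

$$
V\le(1-\omega)/4+o(n^{-1/2}). \tag{4.1}
$$

Given the covariates, $V$ is an average of $H$ independent bounded terms. Except for at most one slice containing both signs, these terms share one law. It has mean $(1-\omega)/4$ and variance bounded away from zero. By the Berry–Esseen theorem, the probability of (4.1) tends to $1/2$. Thus $\limsup\operatorname{pr}\{\mathcal A\subseteq\widehat{\mathcal A}(L_q)\}\le1/2$, although (C1)–(C4) hold and $|\mathcal A|=1$.

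**Example 2 (marginal independence).** Let $c=2$, $c_1=1$, $p=\lfloor\log n\rfloor$ and $X_1=Y$. Obtain each other $X_k$ by flipping $X_1$ independently with probability $1/4$. Then $\omega_1=1$ and $\omega_k=1/4$ for $k\ge2$. For $\mathcal A=\{1\}$, conditional independence, (C1)–(C4) and the growth condition of DZ all hold. However, Theorem 2(a) also applies with $\{1,\dots,p\}$ in place of $\mathcal A$. So all covariates are selected with probability tending to one, and $\mathrm{FDR}\to1$.

## 5. Concluding Remarks

The sliced estimate is one minus the ratio of a within-slice variance to a total variance. Kept in this form, it has bounded differences in its numerator and denominator, and its null upper tail is controlled by a sum over slices. These two facts suffice for the theory of the SIT-BY procedure under the hypotheses of Theorem 2. Like DZ, we take the $T_i$ to be independent of the data. We have not treated the variant $T_i=Y_i$, and we do not claim that the growth condition in Theorem 2(b) is optimal.

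---

# Supplement

Sections A and B concern one covariate at a time. There we drop its index $k$ and write $\mathbf X=(X_1,\dots,X_n)$ for its observed values. The letter $C$ denotes constants depending only on $C_0$ in Section A, and only on $w$ in Section B. The two classical results we use are stated in Section D.

## A. Proof of Theorem 1

**Step 1. The conditional mean.** Given $\mathbf X$, the slices are fixed and the $2n$ variables $Y_j,T_i$ are independent. For $j\ne l$,

$$
E(\|f_j-f_l\|^2\mid\mathbf X)=v(X_j)+v(X_l)+\int\{s(t;X_j)-s(t;X_l)\}^2\,d\mu(t).
$$

Let $\bar v=n^{-1}\sum_jv(X_j)$, and let $\Delta_h(t)=\max_{j,l\in J_h}|s(t;X_j)-s(t;X_l)|\le1$. Summing over pairs gives

$$
0\le E(\widehat\Lambda\mid\mathbf X)-\bar v\le\frac1{2H}\int\sum_{h=1}^H\Delta_h(t)\,d\mu(t).
$$

Call $X_j$ *extreme* if $|M(X_j)|>n^{1/b}$. The number $N$ of extreme observations has $EN\le C_0$. Since $M$ is monotone, they lie at the two ends of the sorted sample, so they meet at most $N/c+2$ slices.

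The sum of $\Delta_h(t)$ over the other slices is at most the variation of $s(t;\cdot)$ along the sorted non-extreme observations. By (C1), the steps inside $(-B_0,B_0)$ contribute at most $C_0n^r$ to this variation. The steps within the two tails are bounded by increments of $M$, so together they contribute at most $2n^{1/b}$. At most two steps remain, each of size at most one. Hence $\sum_h\Delta_h(t)\le N/c+Cn^\rho$, and

$$
\bar v\le E(\widehat\Lambda\mid\mathbf X)\le\bar v+N/(2n)+Cn^\rho/H. \tag{A.1}
$$

**Step 2. Concentration.** Put $\epsilon=awn^{-\gamma}/8$. By (C2), $n^\rho/H=o(n^{-\gamma})$. So for large $n$ we have $Cn^\rho/H+C_0/n\le\epsilon\le w/2$.

Both $\bar v$ and $\bar v+N/(2n)$ are averages of $n$ independent variables in $[0,1]$, and both have means in $[\Lambda,\Lambda+C_0/n]$. Applying Lemma 1 to each side of (A.1) gives

$$
\operatorname{pr}\{|E(\widehat\Lambda\mid\mathbf X)-\Lambda|\ge2\epsilon\}\le2e^{-2n\epsilon^2}.
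$$

By (2.2), changing one $Y_j$ or one $T_i$ changes each of $\widehat\Lambda$ and $\widehat W$ by at most $1/n$. Also $E\widehat W=W$. Apply Lemma 1 to $\widehat\Lambda$ given $\mathbf X$, and to $\widehat W$ unconditionally:

$$
\operatorname{pr}\{|\widehat\Lambda-E(\widehat\Lambda\mid\mathbf X)|\ge\epsilon\}\le2e^{-n\epsilon^2},\qquad
\operatorname{pr}(|\widehat W-W|\ge\epsilon)\le2e^{-n\epsilon^2}.
$$

These three events have total probability at most $6e^{-n\epsilon^2}$. Outside them $\widehat W>w/2$, and since $0\le\Lambda\le W$,

$$
|\widehat\omega-\omega|\le\frac{|\widehat\Lambda-\Lambda|+|\widehat W-W|}{\widehat W}<\frac{4\epsilon}{w/2}=an^{-\gamma}.
$$

This proves (2.3). Now take $a=c_1$. A union bound over all $k$ gives (a) and (c), and one over $k\in\mathcal A$ gives (b). $\square$

## B. Proof of Proposition 1

Since $\overline\Phi(H^{1/4})\le H^{-1/2}$ and tail probabilities are monotone, it suffices to treat $|z|\le H^{1/4}$. Put $u=z/\lambda$ and $d=\{c(c-1)\}^{1/2}$. By (2.1),

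$$
d|u|=\sigma|z|H^{-1/2}\le\sqrt2\,H^{-1/4},\qquad\text{and so}\qquad|u|\le1. \tag{B.1}
$$

A prime denotes conditioning on $\mathbf X$ and $T_1,\dots,T_n$. Under this conditioning the slices and the inner product are fixed. The functions $\nu_j(t)=f_j(t)-s(t)$ are i.i.d., centered and bounded by one. Define

$$
W'=E'\|\nu_1\|^2=\frac1n\sum_iK(T_i,T_i),\qquad
\theta'=E'\langle\nu_1,\nu_2\rangle^2=\frac1{n^2}\sum_{i,m}K^2(T_i,T_m).
$$

**Step 1. Reduction to an independent sum.** Let

$$
Q_h=\frac1c\sum_{j\in J_h}\|\nu_j\|^2,\qquad U_h=\frac1{d^2}\sum_{j\ne l\text{ in }J_h}\langle\nu_j,\nu_l\rangle .
$$

Write $\bar Q$ and $\bar U$ for their averages over $h$, and $\bar\nu=n^{-1}\sum_j\nu_j$. Since $f_j-f_l=\nu_j-\nu_l$, expanding the squares in (2.2) gives

$$
\widehat\Lambda=\bar Q-\bar U,\qquad\widehat W=\frac n{n-1}\big(\bar Q-\|\bar\nu\|^2\big)\le\bar Q+\frac2n. \tag{B.2}
$$

If $\widehat{\mathcal S}\ge u$, then $\widehat\Lambda\le(1-u)\widehat W$. As $0\le1-u\le2$, (B.2) then yields $\bar U-u\bar Q\ge-4/n$. The variables $\xi_h=d\{U_h-u(Q_h-W')\}$ are conditionally i.i.d. and centered, and we have shown that

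$$
\{\lambda\widehat{\mathcal S}\ge z\}\subseteq\Big\{H^{-1/2}\sum_{h=1}^H\xi_h\ge z\sigma W'-4H^{-1/2}\Big\}. \tag{B.3}
$$

**Step 2. Moments.** Because the $\nu_j$ are independent and centered, the terms $\langle\nu_j,\nu_l\rangle$ with $j<l$ are uncorrelated with one another and with every $\|\nu_m\|^2$. By (B.1),

$$
\tau^2:=E'\xi_1^2=2\theta'+d^2u^2\operatorname{var}'(Q_1)\in[\,2\theta',\ 2\theta'+2H^{-1/2}\,].
$$

Let $G=c^{-1/2}\sum_{j\in J_1}\nu_j$. Then $dU_1=(c/d)(\|G\|^2-Q_1)$, so $|\xi_1|\le2\|G\|^2+4$. Lemma 1 gives $\operatorname{pr}'\{|G(t)|\ge x\}\le2e^{-2x^2}$ for every $t$. By Jensen's inequality,

$$
E'\|G\|^6\le n^{-1}\sum_iE'G(T_i)^6\le C,\qquad\text{and hence}\qquad E'|\xi_1|^3\le C. \tag{B.4}
$$

**Step 3. Normal approximation.** Put $\delta=|W'-W|+|\theta'-\theta|+H^{-1/2}$. The sums defining $W'$ and $\theta'$ have bounded terms, and terms with no common index are independent. As estimates of $W$ and $\theta$, they therefore have bias and variance at most $C/n$. Thus $E\delta\le CH^{-1/2}$.

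Suppose that $\delta\le w^4/2$. Then $|\tau^2-2\theta|\le2\delta\le\theta$, so $\tau^2\ge w^4$. Since $\sigma W=(2\theta)^{1/2}$, we also have $|\sigma W'/\tau-1|\le C\delta$. Applying Lemma 2 to (B.3),

$$
\operatorname{pr}'(\lambda\widehat{\mathcal S}\ge z)\le\overline\Phi\Big(\frac{z\sigma W'-4H^{-1/2}}\tau\Big)+CH^{-1/2}\le\overline\Phi(z)+C\delta .
$$

The last step uses $|\Phi(\beta z-y)-\Phi(z)|\le2|\beta-1|+|y|$. This inequality is trivial for $\beta<1/2$. Otherwise it follows from the mean value theorem, because the normal density $\phi$ satisfies $\phi(x)\le1$ and $|x|\phi(x)\le1$.

If $\delta>w^4/2$, the bound $\overline\Phi(z)+C\delta$ holds trivially once $C\ge2/w^4$. Taking expectations completes the proof. $\square$

**Remark (not needed for Theorem 2).** If $\widehat{\mathcal S}\le u$, then (B.2) gives $\bar U-u\bar Q\le2\|\bar\nu\|^2$. The argument for (B.4) gives $E'(n\|\bar\nu\|^2)^3\le C$, so $\operatorname{pr}'(n\|\bar\nu\|^2>H^{1/6})\le CH^{-1/2}$. Outside this event, $\lambda\widehat{\mathcal S}\le z$ implies $H^{-1/2}\sum_h\xi_h\le z\sigma W'+2H^{-1/3}$. Step 3 then yields $\operatorname{pr}(\lambda\widehat{\mathcal S}\le z)\le\Phi(z)+CH^{-1/3}$. Together with Proposition 1, this is the two-sided bound of DZ.

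## C. Proof of Theorem 2

**Proof of Theorem 2(a).** We first choose a constant $c_4\in(0,2c_1)$ such that $t^\star=c_4n^{-\gamma}$ satisfies, for large $n$,

$$
\overline\Phi(\lambda t^\star)\le\frac12\exp\Big\{-\frac{c_4^2(c-1)n^{1-2\gamma}}{2\sigma^2}\Big\}\le\frac{\kappa|\mathcal A|}2. \tag{C.1}
$$

The first inequality is the usual Gaussian tail bound. In case (ii), the second holds with $c_4=c_1$, because $\sigma^2\le2$. In case (i), let $c_*$ be the least integer with $2c_1(c_*-1)>1$, and take $c_4=\{2c_1/(c_*-1)\}^{1/2}<2c_1$. Then $c_4^2(c-1)/2\ge c_1$, and the second inequality follows from (C4) and $S(p)\le1+\log p$.

Let $D$ be the number of $k\in\mathcal A$ with $\widehat\omega_k<t^\star$. By (C3) and (2.3) with $a=2c_1-c_4$,

$$
ED\le|\mathcal A|\pi_n,\qquad\text{where}\quad\pi_n=6\exp(-c_3n^{1-2\gamma}),\quad c_3=(2c_1-c_4)^2w^2/64 .
$$

If $D\le|\mathcal A|/2$, then (C.1) shows that $t^\star$ belongs to the set in (3.1). In that case $L_q\le t^\star$, and at most $D$ active covariates are missed. Markov's inequality gives

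$$
\operatorname{pr}\{\mathcal A\not\subseteq\widehat{\mathcal A}(L_q)\}\le\operatorname{pr}(D\ge1)\le|\mathcal A|\pi_n,\qquad
\operatorname{pr}(R<|\mathcal A|/2)\le\operatorname{pr}(D>|\mathcal A|/2)\le2\pi_n. \tag{C.2}
$$

The first bound is (a).

**Proof of Theorem 2(b).** Define the nonincreasing function

$$
g(x)=\frac{1(x\le p\kappa)}{\max(\lceil x/\kappa\rceil,\ |\mathcal A|/2)},\qquad0<x<1 .
$$

It satisfies $g\le2/|\mathcal A|$ and $\int_0^1g\le\kappa S(p)=q/p$. By (3.2), every selected $k$ has $\lceil P_k/\kappa\rceil\le R\le p$. If also $R\ge|\mathcal A|/2$, then $1/R\le g(P_k)$. Hence

$$
\mathrm{FDP}\le\sum_{k\in\mathcal I}g(P_k)+1(R<|\mathcal A|/2). \tag{C.3}
$$

For $k\in\mathcal I$, Proposition 1 says that $\operatorname{pr}(P_k\le x)\le x+c_0H^{-1/2}$. Each nonempty set $\{x:g(x)>y\}$ is an interval with left endpoint zero, so

$$
E\,g(P_k)=\int_0^{2/|\mathcal A|}\operatorname{pr}\{g(P_k)>y\}\,dy\le\int_0^1g(x)\,dx+\frac{2c_0}{|\mathcal A|H^{1/2}}\le\frac qp+\frac{2c_0}{|\mathcal A|H^{1/2}} .
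$$

Taking expectations in (C.3) and using (C.2) proves (b). $\square$

## D. Technical Lemmas

Both lemmas are classical.

**Lemma 1** (bounded differences; McDiarmid, 1989). *Let $F$ be a measurable function of finitely many independent random variables. Suppose that changing the $i$th variable alone changes $F$ by at most $d_i$. Then, for $\epsilon>0$, each of $\operatorname{pr}(F-EF\ge\epsilon)$ and $\operatorname{pr}(F-EF\le-\epsilon)$ is at most $\exp(-2\epsilon^2/\sum_id_i^2)$.*

**Lemma 2** (Berry–Esseen; see Durrett, 2019, Section 3.4). *Let $\xi_1,\dots,\xi_H$ be i.i.d. with mean zero, variance $\tau^2>0$ and finite third absolute moment. Then, for every real $y$,*

$$
\Big|\operatorname{pr}\Big(H^{-1/2}\sum_{h=1}^H\xi_h\le y\Big)-\Phi(y/\tau)\Big|\le\frac{3E|\xi_1|^3}{\tau^3H^{1/2}} .
$$

*Replacing $\xi_h$ by $-\xi_h$ gives the same bound for upper tails.*
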